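# A short proof of stability for multistage stochastic programs with polyhedral risk measures

Claude

*Autonomous unpublished manuscript*

We give a short proof of the stability theorem of Eichhorn and Römisch for linear multistage stochastic programs whose objective is a polyhedral risk measure with complete recourse. The theorem bounds the local change of the optimal value by an $L_r$-distance plus a filtration distance. It assumes fixed recourse matrices, relatively complete recourse and uniformly bounded level-sets near the given input, and integrability exponents matched to the random data. Our proof consists of one pathwise recursion, based on Hoffman's error bound, and one conditional expectation at the final stage. It covers all four classes of random data in the original theorem. Boundedness of the first-stage set and dual feasibility of the risk measure are not needed.

**Keywords:** multistage stochastic programming; quantitative stability; filtration distance; polyhedral risk measures; Hoffman's error bound

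**AMS Subject Classifications:** 90C15; 90C31; 91B30

## 1. Introduction

In a multistage stochastic program, decisions $x_1,\dots,x_T$ are taken while a random process is gradually revealed. A perturbation of this process changes both the coefficients of the program and the information available for each decision. A stability estimate has to account for both effects.

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$, a horizon $T\ge2$ and exponents $r,r'\ge 1$. An *input* is a process $\eta=(\eta_1,\dots,\eta_T)\in L_r(\Omega,\mathcal F,\mathbb P;\mathbb R^{Td})$ with deterministic first component.$^{1}$ We write $\eta^t:=(\eta_1,\dots,\eta_t)$, and $|\cdot|$ is the Euclidean norm. The feasible set $\mathcal X(\eta)$ consists of all $x=(x_1,\dots,x_T)$ with

$$
\begin{aligned}
&x_t\in L_{r'}(\Omega,\sigma(\eta^t),\mathbb P;\mathbb R^{m_t}),\qquad x_t\in X_t\ \text{a.s.} &&(t=1,\dots,T),\\
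&A_{t,0}\,x_t=g_t(\eta,x):=h_t(\eta_t)-\sum_{\tau=1}^{t-1}A_{t,\tau}(\eta_t)x_{t-\tau}\ \ \text{a.s.} &&(t=2,\dots,T).
\end{aligned}
\tag{1}
$$

The sets $X_t$ are polyhedra and the $A_{t,0}$ are the recourse matrices. The technology matrices $A_{t,\tau}$ ($\tau\ge1$), the right-hand sides $h_t$ and the cost vectors $b_t$ are affine functions of $\eta_t$. The revenue accumulated up to time $t$ is

$$
z_t(\eta,x):=-\sum_{\tau=1}^t\langle b_\tau(\eta_\tau),x_\tau\rangle .
$$

For the minimization of expected costs, Heitsch, Römisch and Strugarek [5] estimated the change of the optimal value by an $L_r$-distance and a filtration distance. Eichhorn and Römisch [3, Theorem 3.2] extended this estimate to the polyhedral risk measures of [2]. Other stability results rest on calm modifications [7,8], on the nested distance [9,10] or on stagewise transport distances [11]. They concern different estimates under different hypotheses.

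The only earlier proof of [3, Theorem 3.2] known to us is the original one. It first establishes a sensitivity result for the risk measure, by measurable selections and a recursion involving nested conditional expectations. It then imports a second recursion of this kind from [5]. Finally, it splits the revenue error into three parts and estimates them case by case.

From [3,5] we retain the idea of restoring feasibility stage by stage, by projecting conditional expectations onto polyhedra. Related constructions appear in [1,4]. Two changes shorten the argument.

- The new decision is compared with the *original* decision rather than with its conditional expectation. The original decision satisfies its constraints path by path, so the error recursion is a finite-dimensional inequality. The same inequality serves for the variables of the risk measure.
- The final stage is allowed to use all information in $\mathcal F$. A single conditional expectation removes the excess information afterwards, at no cost.

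Section 2 recalls the risk-averse model and Section 3 contains the proof. Apart from elementary facts on convexity and integration, it uses only Hoffman's error bound [6]. Section 4 concludes.

## 2. Polyhedral risk measures

Let $p\in[1,\infty)$ and $1=t_0<t_1<\dots<t_J=T$. A polyhedral risk measure $\rho$ in the sense of [2] is specified by a polyhedron $Y_0\subseteq\mathbb R^{k_0}$, polyhedral cones $Y_j\subseteq\mathbb R^{k_j}$ ($j=1,\dots,J$), and vectors $c_j\in\mathbb R^{k_j}$, $w_{j,\tau}\in\mathbb R^{k_{j-\tau}}$. For $x\in\mathcal X(\eta)$, let $\mathcal Y(\eta,x)$ be the set of all $y=(y_0,\dots,y_J)$ with

$$
\begin{aligned}
&y_j\in L_p(\Omega,\sigma(\eta^{t_j}),\mathbb P;\mathbb R^{k_j}),\qquad y_j\in Y_j\ \text{a.s.} &&(j=0,\dots,J),\\
&\langle w_{j,0},y_j\rangle=f_j(\eta,x,y):=z_{t_j}(\eta,x)-\sum_{\tau=1}^{j}\langle w_{j,\tau},y_{j-\tau}\rangle\ \ \text{a.s.} &&(j=1,\dots,J).
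\end{aligned}
\tag{2}
$$

We say that $\rho$ has *complete recourse* if $\langle w_{j,0},Y_j\rangle=\mathbb R$ for $j=1,\dots,J$.

With $F_\rho(y):=\mathbb E\big[\sum_{j=0}^J\langle c_j,y_j\rangle\big]$, the risk of $x$ and the optimal value of the program are

$$
F(\eta,x):=\rho\big(z_{t_1}(\eta,x),\dots,z_{t_J}(\eta,x)\big):=\inf_{y\in\mathcal Y(\eta,x)}F_\rho(y),
\qquad
v(\eta):=\inf_{x\in\mathcal X(\eta)}F(\eta,x).
$$

The constraints are jointly linear in $(x,y)$, so $F(\eta,\cdot)$ is convex on $\mathcal X(\eta)$. For $\varepsilon>0$ we use the level-sets

$$
\begin{aligned}
l_\varepsilon(\eta)&:=\{x\in\mathcal X(\eta): F(\eta,x)\le v(\eta)+\varepsilon\},\\
S_\varepsilon(\eta)&:=\{(x,y): x\in l_\varepsilon(\eta),\ y\in\mathcal Y(\eta,x),\ F_\rho(y)\le F(\eta,x)+\varepsilon\}.
\end{aligned}
$$

Both are non-empty if $v(\eta)$ is finite, and $F_\rho(y)\le v(\eta)+2\varepsilon$ for $(x,y)\in S_\varepsilon(\eta)$.

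## 3. Stability of multistage stochastic programs

The exponents $r$ and $r'$ are those of [3, (15)]. The last column of the following table defines an auxiliary exponent $q$.

| Case | Random data | $r$ | $r'$ | $q$ |
|---|---|---|---|---|
| (a) | costs only | any in $[p,\infty)$ | $pr/(r-p)$, or $\infty$ if $r=p$ | $r'$ |
| (b) | right-hand sides only | any in $[p,\infty)$ | $r$ | $r'$ |
| (c) | costs and right-hand sides | $2p$ | $2p$ | $r'$ |
| (d) | technology matrices, and possibly costs and right-hand sides | $pT$ | $\infty$ | $r/(T-1)$ |

Note that

$$
p\le q\le r'\ \text{ in all cases},\qquad \frac1r+\frac1q=\frac1p\ \text{ in cases (a), (c), (d)}.
\tag{3}
$$

The conditions on the reference process $\xi$ are also those of [3].

**(A1)** $\xi$ is an input; in particular, $\xi\in L_r$.

**(A2)** For some $\delta_1>0$, every input $\eta$ with $\|\eta-\xi\|_r\le\delta_1$ has the following property. If $2\le t\le T$ and $x_1,\dots,x_{t-1}$ satisfy the conditions in (1) for the stages before $t$, then $g_t(\eta,x)\in A_{t,0}X_t$ a.s.

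**(A3)** For some $\varepsilon_0,\delta_2,R>0$, every input $\eta$ with $\|\eta-\xi\|_r\le\delta_2$ has a finite optimal value, and $\|x\|_{r'}\le R$ for all $x\in l_{\varepsilon_0}(\eta)$.

**(A4)** The recourse matrices $A_{t,0}$ do not depend on the input.

We begin with a finite-dimensional lemma.

**Lemma 3.1** *Let $U\subseteq\mathbb R^k$ be a non-empty polyhedron and $W\in\mathbb R^{n\times k}$. There are a constant $L$ and a continuous map $\Pi:\mathbb R^k\times\mathbb R^n\to U$ such that $W\Pi(a,g)=g$ whenever $g\in WU$, and*

$$
|\Pi(a,g)-u|\le|a-u|+L|g-Wu|\qquad(a\in\mathbb R^k,\ g\in\mathbb R^n,\ u\in U).
\tag{4}
$$

*Proof* For $g\in WU$ put $M(g):=\{u\in U:Wu=g\}$. Hoffman's error bound [6] provides $L=L(U,W)$ such that

$$
\operatorname{dist}(u,M(g))\le L|g-Wu|\qquad(u\in U,\ g\in WU).
$$

Let $\Pi(a,g)$ be the point of $M(g)$ nearest to $a$. Projection onto a closed convex set is non-expansive, so

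$$
|\Pi(a,g)-u|\le|\Pi(a,g)-\Pi(u,g)|+|\Pi(u,g)-u|\le|a-u|+L|g-Wu|.
$$

Hoffman's bound also shows that $\operatorname{dist}(a,M(g))$ is Lipschitz on $\mathbb R^k\times WU$. Hence $\Pi$ has a closed graph. Being locally bounded by (4), it is continuous.

For $g\notin WU$, first replace $g$ by its nearest point in the polyhedron $WU$. This operation is continuous and does not increase $|g-Wu|$. ∎

Let $N$ denote the set of inputs $\eta$ with $\|\eta-\xi\|_r<\min\{\delta_1,\delta_2\}$. The theorem will follow from a one-sided estimate on $N$.

**Proposition 3.2** *Let $r,r'$ be as in the table, let $\rho$ have complete recourse, and assume* (A1)–(A4). *There is a constant $K>0$ such that, for all $\zeta,\eta\in N$, $\varepsilon\in(0,\varepsilon_0]$ and $(x,y)\in S_\varepsilon(\zeta)$,*

$$
v(\eta)\le v(\zeta)+2\varepsilon+K\Delta,
\tag{5}
$$

*where*

$$
\Delta:=\|\eta-\zeta\|_r+\sum_{t=2}^{T-1}\big\|x_t-\mathbb E[x_t|\sigma(\eta^t)]\big\|_{r'}+\sum_{j=1}^{J-1}\big\|y_j-\mathbb E[y_j|\sigma(\eta^{t_j})]\big\|_p .
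$$

*Proof* Constants $C$ may change from line to line but do not depend on $\zeta,\eta,\varepsilon,x,y$. Recall that $\|x\|_{r'}\le R$ and that $N$ is bounded in $L_r$. We write $g=(g_2,\dots,g_T)$ and $b=(b_1,\dots,b_T)$.

*Step 1: the pathwise recursion.* Put

$$
\hat x_t:=\mathbb E[x_t|\sigma(\eta^t)]\ \ (t<T),\quad \hat x_T:=x_T,\qquad
\hat y_j:=\mathbb E[y_j|\sigma(\eta^{t_j})]\ \ (j<J),\quad \hat y_J:=y_J .
$$

Since $x_1$ and $y_0$ are deterministic, $\|\hat x-x\|_{r'}+\|\hat y-y\|_p\le\Delta$. Let $\Pi_t$ and $\Pi'_j$ be the maps of Lemma 3.1 for $(X_t,A_{t,0})$ and $(Y_j,w_{j,0}^{\top})$. Starting from $\tilde x_1:=x_1$ and $\tilde y_0:=y_0$, define

$$
\tilde x_t:=\Pi_t\big(\hat x_t,g_t(\eta,\tilde x)\big)\quad(t=2,\dots,T),\qquad
\tilde y_j:=\Pi'_j\big(\hat y_j,f_j(\eta,\tilde x,\tilde y)\big)\quad(j=1,\dots,J).
$$

Each right-hand side involves only components already defined. All components except possibly $\tilde x_T$ and $\tilde y_J$ are adapted to $\eta$. Moreover, $\tilde x=\Psi(\eta,\hat x)$ pathwise for a fixed continuous map $\Psi$.

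The pair $(x,y)$ satisfies (1) and (2) for the input $\zeta$. Thus (4), with $u=x_t$ and $u=y_j$, gives almost surely

$$
\begin{aligned}
|\tilde x_t-x_t|&\le|\hat x_t-x_t|+C\,|g_t(\eta,\tilde x)-g_t(\zeta,x)|,\\
|\tilde y_j-y_j|&\le|\hat y_j-y_j|+C\,|f_j(\eta,\tilde x,\tilde y)-f_j(\zeta,x,y)|.
\end{aligned}
$$

Let $\kappa:=1$ in cases (a)–(c) and $\kappa:=1+|\eta|$ in case (d). Since $\tilde x_1=x_1$, we have $|g_t(\eta,\tilde x)-g_t(\eta,x)|\le C\kappa\sum_{\tau=2}^{t-1}|\tilde x_\tau-x_\tau|$. Induction on $t$ and on $j$ therefore yields

$$
|\tilde x-x|\le C\kappa^{T-2}\big(|\hat x-x|+|g(\eta,x)-g(\zeta,x)|\big),
\tag{6}
$$

$$
|\tilde y-y|\le C\big(|\hat y-y|+|b(\eta)-b(\zeta)|\,|x|+|b(\eta)|\,|\tilde x-x|\big).
\tag{7}
$$

The term $|g(\eta,x)-g(\zeta,x)|$ vanishes in case (a). Otherwise it is at most $C|\eta-\zeta|$, where in case (d) we use $|x|\le R$. So the bracket in (6) has norm at most $C\Delta$, in $L_{r'}$ in cases (a)–(c) and in $L_r$ in case (d). Hölder's inequality gives the first of the estimates

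$$
\|\tilde x-x\|_q\le C\Delta,\qquad \|\tilde y-y\|_p\le C\Delta .
\tag{8}
$$

The second follows from the first by (7), (3) and Hölder's inequality; in case (b), $b$ is constant and $q\ge p$ suffices.

*Step 2: conditioning the final stage.* Set

$$
(\bar x,\bar y):=\mathbb E[(\tilde x,\tilde y)\,|\,\sigma(\eta)].
$$

Only $\tilde x_T$ and $\tilde y_J$ are affected, and $(\bar x,\bar y)$ is adapted to $\eta$. By (8), $\bar x\in L_q$, $\bar y\in L_p$, and $F_\rho(\bar y)=F_\rho(\tilde y)\le F_\rho(y)+K\Delta$ with a constant $K$ as required.

Suppose that $\bar x\in L_{r'}$. Then $\tilde x_t\in L_{r'}$ for $t<T$, so (A2) and Lemma 3.1 give $A_{t,0}\tilde x_t=g_t(\eta,\tilde x)$ successively for $t=2,\dots,T$. Complete recourse gives the equations in (2) for $(\tilde x,\tilde y)$.

All these equations are linear with $\sigma(\eta)$-measurable coefficients, and their terms are integrable by (3) and (8). Hence they also hold for $(\bar x,\bar y)$. The same is true of the inclusions in the closed convex sets $X_t$ and $Y_j$. Therefore $\bar y\in\mathcal Y(\eta,\bar x)$ and

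$$
\bar x\in\mathcal X(\eta),\qquad F(\eta,\bar x)\le F_\rho(\bar y)\le v(\zeta)+2\varepsilon+K\Delta,
\tag{9}
$$

which implies (5).

The supposition $\bar x\in L_{r'}$ holds in cases (a)–(c), because $q=r'$. It also holds in case (d) if $\eta$ is bounded, because $\hat x$ is bounded and $\Psi$ is continuous.

*Step 3: case (d) with unbounded $\eta$.* It remains to show that $\bar x\in L_\infty$. The size of the bound is irrelevant, so $K$ is not affected.

The inputs $\eta^{(n)}$ with components $\eta_t/(1+|\eta_t|/n)$ are bounded and generate the same filtration as $\eta$. They converge to $\eta$ pointwise and in $L_r$, and thus lie in $N$ for all $n\ge n_0$, say. Let $\bar x^{(n)}$ be the result of Steps 1 and 2 with $\eta^{(n)}$ in place of $\eta$. The process $\hat x$ does not change. We have $\Psi(\eta^{(n)},\hat x)\to\Psi(\eta,\hat x)$ a.s., and (6) provides the integrable majorant $C(1+|\eta|+|\zeta|)^{T-1}$. Hence $\bar x^{(n)}\to\bar x$ in $L_1$, and it suffices to bound $\|\bar x^{(n)}\|_\infty$ uniformly in $n$.

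By (9), the numbers $F(\eta^{(n)},\bar x^{(n)})$ are bounded above. The numbers $v(\eta^{(n)})$ are bounded below. Indeed, (5) is already proved for the pair of inputs $\eta^{(n)},\eta^{(n_0)}$, and as their filtrations agree it gives

$$
v(\eta^{(n_0)})\le v(\eta^{(n)})+2\varepsilon_0+K\|\eta^{(n)}-\eta^{(n_0)}\|_r .
$$

So $F(\eta^{(n)},\bar x^{(n)})\le v(\eta^{(n)})+c$ for some $c\ge\varepsilon_0$ independent of $n$. Put $\theta:=\varepsilon_0/(2c)$ and choose $x^{(n)}\in l_{\varepsilon_0/2}(\eta^{(n)})$. By convexity,

$$
(1-\theta)x^{(n)}+\theta\bar x^{(n)}\in l_{\varepsilon_0}(\eta^{(n)}).
$$

Now (A3) yields $\|\bar x^{(n)}\|_\infty\le 2R/\theta$. ∎

**Theorem 3.3** (Eichhorn and Römisch [3, Theorem 3.2]) *Let $p\in[1,\infty)$, let $r,r'$ be as in the table, let $\rho$ have complete recourse, and assume* (A1)–(A4). *There are $K,\delta>0$ such that*

$$
|v(\xi)-v(\eta)|\le K\big(\|\xi-\eta\|_r+D_{\mathrm f}^{\rho,\mathcal X}(\xi,\eta)\big)
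\tag{10}
$$

*for every input $\eta$ with $\|\eta-\xi\|_r\le\delta$. The filtration distance is*

$$
\begin{aligned}
D_{\mathrm f}^{\rho,\mathcal X}(\xi,\eta):=\sup_{\varepsilon\in(0,\varepsilon_0]}\ \inf\Bigg\{&\sum_{t=2}^{T-1}\max\Big\{\big\|x_t-\mathbb E[x_t|\sigma(\eta^t)]\big\|_{r'},\ \big\|x'_t-\mathbb E[x'_t|\sigma(\xi^t)]\big\|_{r'}\Big\}\\
&+\sum_{j=1}^{J-1}\max\Big\{\big\|y_j-\mathbb E[y_j|\sigma(\eta^{t_j})]\big\|_p,\ \big\|y'_j-\mathbb E[y'_j|\sigma(\xi^{t_j})]\big\|_p\Big\}\Bigg\},
\end{aligned}
$$

*with the infimum extending over $(x,y)\in S_\varepsilon(\xi)$ and $(x',y')\in S_\varepsilon(\eta)$.*

*Proof* Take $0<\delta<\min\{\delta_1,\delta_2\}$. Apply Proposition 3.2 to $(x,y)\in S_\varepsilon(\xi)$ and, with the two inputs exchanged, to $(x',y')\in S_\varepsilon(\eta)$. In both applications $\Delta$ is at most $\|\xi-\eta\|_r$ plus the expression in braces. Passing to the infimum gives (10) with an additional $2\varepsilon$ on the right. Let $\varepsilon\downarrow0$. ∎

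*Remark 1* The statement in [3] also assumes that $X_1$ is bounded and that $\rho$ is dual feasible. Neither assumption was used above. Expected costs are the special case $p=J=1$, $Y_0=\{0\}$, $Y_1=\mathbb R$, $w_{1,0}=1$, $c_1=-1$. Thus a risk-neutral estimate of the kind given in [5] is obtained here as a consequence, instead of being used as an ingredient.

*Remark 2* Steps 2 and 3 also settle two points that are not argued in [3].

First, the estimate preceding (21) in [3] contains the term $\|x_T-\mathbb E[x_T|\sigma(\eta)]\|_{r'}$, in our notation, whereas (21) and the theorem do not. This term need not vanish when $\sigma(\eta)$ is smaller than $\sigma(\xi)$, as is typical for scenario trees. Step 2 shows that the theorem holds without it.

Second, feasibility in case (d) requires the constructed policy to be essentially bounded. Pathwise estimates such as (6) or [3, (18)] do not ensure this, since their right-hand sides may be unbounded. Step 3 is needed only for this purpose.

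## 4. Conclusion

Under complete recourse of the risk measure, conditions (A1)–(A4) and the exponents in the table, the stability estimate of [3] follows from the single inequality (4). It is applied path by path to the decisions and to the auxiliary variables of the risk measure alike. No separate sensitivity analysis of the risk measure, measurable selection theorem or earlier stability result is required. Since the filtration distance is the same as in [3], the bounds derived there for scenario tree approximation apply unchanged under their respective hypotheses.

## Note

$^{1}$ This is the standing convention of [3], and it must apply to the perturbed process as well. Otherwise the first decision could exploit an arbitrarily small signal. For example, let $T=2$, $X_1=[-1,1]$ and $x_2=x_1$, with objective $\mathbb E[\xi_2x_2]$, where $\xi_1=0$ and $\xi_2=\pm1$ with equal probability. The optimal value is $0$ for $\xi$ and $-1$ for $(\gamma\xi_2,\xi_2)$ with any $\gamma>0$, while the sums in the filtration distance are empty. If one admits random $\eta_1$ but keeps $x_1$ and $y_0$ deterministic, our proof applies word for word.
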